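# WeightKrylov: Balancing $p$ Non-convex Quadratic Objectives with the Optimal Query Exponent $p/2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-max methods for multi-objective optimization adapt their weights during training, in the hope of reaching a balanced solution without a search over weights. For general non-convex objectives, their guarantees concern stationarity. In this paper, we determine the cost of reaching the balanced solution itself for $p$ quadratic objectives on a ball, a class in which every weighted sum is easy to minimize globally. We propose WeightKrylov, which for fixed $p$ minimizes the worst objective to accuracy $\varepsilon$ with $\widetilde O(\varepsilon^{-p/2})$ exact gradient queries. The dimension enters only through logarithms. We then prove that, in polynomially large dimension, every randomized algorithm needs $\Omega(\varepsilon^{-p/2})$ queries. Each additional objective therefore multiplies the cost by about $\varepsilon^{-1/2}$. The obstruction is also local. For a fixed number $p\ge2$ of objectives with Lipschitz gradients and Hessians, in polynomially large dimension, finding a local minimum of the worst objective with curvature tolerance $\gamma$ takes between $\Omega(\gamma^{-(p-1)/2})$ and $\widetilde O(\gamma^{-p/2-3})$ exact gradient and Hessian-vector queries.

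## 1 Introduction

A common way to train one model for several objectives is to minimize a weighted sum. The weights must be chosen beforehand, usually by a search that is exponential in the number of objectives (Xin et al., 2022). On non-convex problems, weighted sums can also miss the balanced points of the Pareto front (Hu et al., 2023).

Adaptive methods aim to remove both difficulties. The RobGrad paper (Anonymous, 2026) asks for a gradient method that needs no prior weights, is insensitive to its initial point, and reaches a balanced Pareto point at a non-asymptotic rate. It takes the worst objective as its measure of balance. Its experiments show escapes from poor regions, while its non-convex theorem guarantees Pareto stationarity.

For arbitrary non-convex functions, even one objective cannot be minimized efficiently. The cost of balance has to be separated from that difficulty, which leads to the following question:

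*If every weighted sum can be minimized globally at low cost, how many gradients does it take to balance the objectives?*

We answer it for quadratics on a ball. Every weighted sum is then a trust-region problem, solvable with $\widetilde O(\varepsilon^{-1/2})$ queries. Quadratics are also the local model of smooth objectives near a saddle. Our contributions are as follows.

- We give an algorithm that finds a globally $\varepsilon$-balanced point with $\widetilde O(\varepsilon^{-p/2})$ exact queries for fixed $p$. It needs no weights, warm start or spectral gap.

- We prove a matching lower bound for all randomized algorithms in high dimension. The count $\varepsilon^{-p/2}$ equals the size of a weight grid of mesh $\sqrt\varepsilon$ times the cost of one weighted sum. No rule for adapting weights improves on this count in the worst case.

- For objectives with Lipschitz gradients and Hessians, we show that finding an approximate *local* minimum of the worst objective has query exponent $p/2+O(1)$. The nearly dimension-free polynomial bounds for escaping saddles of one function therefore do not extend uniformly in $p$.

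We count oracle queries and assume exact arithmetic. The lower bounds hold without noise, so they also apply to stochastic problem classes that contain the noiseless case.

## 2 Related Works

For smooth convex objectives, the worst objective can be minimized with $O(\varepsilon^{-1/2})$ queries for every $p$ (Nesterov, 2004, Section 2.3). For non-convex objectives, the prox-linear method reaches first-order stationarity in $O(\varepsilon^{-2})$ steps for every $p$ (Drusvyatskiy & Paquette, 2019). Recent lower bounds for non-convex–concave problems also concern first-order stationarity and have fixed exponents (Wu et al., 2026). Perturbed gradient descent escapes saddles of one smooth function with polylogarithmic dependence on the dimension (Jin et al., 2017). Davis et al. (2022) extend this to non-smooth functions under a regularity condition on the Moreau envelope.

One quadratic on a ball can be minimized with $\widetilde O(\varepsilon^{-1/2})$ matrix-vector products (Hazan & Koren, 2016; Carmon & Duchi, 2018). Problems with a fixed number of quadratics are solvable in polynomial time (Barvinok, 1993; Grigoriev & Pasechnik, 2005; Bienstock, 2016), by methods that read the entire matrices. Fair PCA with one component is NP-hard when the number of groups grows (Tantipongpipat et al., 2019). We know of no earlier query bound, upper or lower, with exponent $p/2$ for this problem.

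Several of our tools are borrowed. Our subspace is the multi-parameter moment-matching space of model reduction (Daniel et al., 2004). Its analysis uses the block Krylov argument of Musco & Musco (2015), and the classical fact that a Lagrangian with few constraints has few negative eigenvalues at an optimum (e.g., Yuan, 1990). Our lower bound builds on transcript likelihood ratios (Simchowitz et al., 2018), the small singular values of square Gaussian matrices (Braverman et al., 2020), and negatively spiked planting (Bandeira et al., 2020). The new ingredients are Proposition 2, a trace bound that charges separately for each candidate weight (Lemma 4), and an encoding of the candidates in $p$ quadratics (Lemma 5).

## 3 Preliminaries

We first fix the notation and the problem, and then give a small example.

### 3.1 Balanced Multi-objective Optimization

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\Lambda$ for the probability simplex in $\mathbb R^p$. The number of negative eigenvalues of a symmetric matrix $M$ is $\operatorname{ind}M$. The restriction of its quadratic form to a subspace $\mathcal V$ is $M|_{\mathcal V}$. The letters $c,C$ denote positive absolute constants. The notation $\widetilde O$ hides constants depending on $p$, and powers of logarithms of the dimension and the accuracy.

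The worst objective is $\varphi=\max_i f_i$. Our main problem is

$$\varphi^*=\min_{x\in\mathbb R^n,\ |x|\le1}\varphi(x),\qquad f_i(x)=c_i+2g_i^Tx+x^TH_ix,\quad i\in[p].\tag{1}$$

A *query* at any $x\in\mathbb R^n$ returns all $p$ values and all $p$ gradients. We write $H_\lambda=\sum_i\lambda_iH_i$ and $g_\lambda=\sum_i\lambda_ig_i$.

**Assumption 1.** *The matrices $H_i$ are symmetric with $\|H_i\|\le1$, and $|g_i|\le G$ for some $G\ge1$.*

**Definition 1** (Balanced point). *A point $x$ is $\varepsilon$-balanced if $|x|\le1$ and $\varphi(x)\le\varphi^*+\varepsilon$.*

For general smooth objectives on $\mathbb R^n$, we use a local notion.

**Definition 2** (Approximate local minimum). *A point $x$ is a $\gamma$-local minimum if $\varphi(y)\ge\varphi(x)-\gamma^3$ whenever $|y-x|\le\gamma$.*

For one function with Lipschitz Hessian, this is equivalent up to constants to $|\nabla f(x)|\le\gamma^2$ and $\nabla^2f(x)\succeq-\gamma I$.

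### 3.2 A Pedagogical Example

Let $b_1,b_2,b_3\in\mathbb R^2$ be unit vectors at angles of $120^\circ$. On the unit ball of $\mathbb R^3$, put
$$f_i(x)=\langle b_i,(x_1^2-x_2^2,\,2x_1x_2)\rangle-\varepsilon x_3^2 .$$
Then $\varphi(x)\ge(x_1^2+x_2^2)/2-\varepsilon x_3^2$, so the optimal points are $\pm e_3$. If $|\sum_i\lambda_ib_i|>\varepsilon$, however, every minimizer of the weighted sum lies in the plane $x_3=0$ and has $\varphi\ge1/2$. The balanced direction is the *second* eigenvector of $H_\lambda$. This suggests keeping several low eigenvectors of every weighted sum.

## 4 Krylov Descent for All Weights

We construct one subspace that serves all weighted sums, and then show that its size has the optimal exponent.

### 4.1 WeightKrylov Development

---

**Algorithm 1** WeightKrylov

**Input:** degree $q$.

1. Query the origin to obtain all $c_i$ and $g_i$.
2. Draw a standard Gaussian matrix $\Omega\in\mathbb R^{n\times k}$ with $k=2(p+1)^2$. Set $B_0=[\Omega,g_1,\dots,g_p]$.
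3. Go through the multi-indices $\nu\in\mathbb N^p$ of total degree at most $q$, in order of degree. For $\nu\ne0$, set $B_\nu=\sum_{i:\nu_i>0}H_iB_{\nu-e_i}$. Query every column of $B_\nu$.
4. Let $\mathcal V$ be the span of these columns. Return a minimizer of $\varphi$ over $\{x\in\mathcal V:|x|\le1\}$.

---

Step 4 needs no queries, since the objectives are known on $\mathcal V$. Two propositions connect $\mathcal V$ to problem (1). Their proofs are in Appendix A.

**Proposition 1** (All weights at once). *For every $\lambda\in\Lambda$ and every polynomial $\pi$ of degree at most $q$, the columns of $\pi(H_\lambda)B_0$ lie in $\mathcal V$.*

For $\theta=(\lambda,\mu)\in\Theta_0:=\Lambda\times[0,G+1]$, define
$$\mathcal L_\theta(x)=\sum_i\lambda_if_i(x)+\mu(|x|^2-1),\qquad M_\theta=H_\lambda+\mu I.$$

**Proposition 2** (Only low-index weights matter). *Under Assumption 1, for any subspace $\mathcal V$ and any $\hat x\in\mathcal V$,*
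$$\min_{x\in\mathcal V,\ |x|\le1}\varphi(x)\le\sup\{\mathcal L_\theta(\hat x):\theta\in\Theta_0,\ \operatorname{ind}(M_\theta|_{\mathcal V})\le2p+1\}.$$

Proposition 2 replaces strong duality, which fails for (1). Low-index weights involve only the bottom of the spectrum, where polynomials of degree about $\varepsilon^{-1/2}$ suffice.

### 4.2 Complexity Analysis

The following two theorems are proved in Appendices A–C.

**Theorem 1** (Upper bound). *Under Assumption 1, let $\varepsilon,\delta\in(0,1/2)$ and $q=\lceil C\varepsilon^{-1/2}\log(npG/(\varepsilon\delta))\rceil$. With probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-balanced point. It makes at most $1+(k+p)\binom{q+p}{p}$ queries.*

**Theorem 2** (Lower bound). *Let $p\ge1$, $0<\varepsilon\le cp^{-4}$ and $n\ge\varepsilon^{-Cp}$. Suppose a randomized algorithm returns an $\varepsilon$-balanced point with probability at least $2/3$ on every instance satisfying Assumption 1 with $G=1$. Then its worst-case number of queries is at least*
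$$\Big(\frac{c}{p^4\varepsilon}\Big)^{p/2}.$$

For fixed $p$ and $G$, and $n$ a sufficiently large fixed power of $1/\varepsilon$, the complexity is thus $\widetilde\Theta(\varepsilon^{-p/2})$. Two objectives already cost $\varepsilon^{-1}$, the square of the cost of one.

The lower bound hides a near-null vector of a Gaussian matrix in one of $\ell^{p-1}$ known subspaces, where $\ell\asymp\varepsilon^{-1/2}$. Testing one subspace costs about $\ell$ matrix-vector products. The main work is to show that no combination of tests reduces the total.

We next turn to general smooth objectives. Here a query at $(x,u)$ also returns all products $\nabla^2f_i(x)u$.

**Assumption 2.** *The gradients and Hessians of $f_1,\dots,f_p$ are $1$-Lipschitz on $\mathbb R^n$. Moreover, $|\nabla f_i(0)|\le1$ and $\varphi(0)-\inf\varphi\le1$.*

**Theorem 3** (Local minima). *Let $p\ge2$. Under Assumption 2, a $\gamma$-local minimum can be found with probability $2/3$ using $\widetilde O(\gamma^{-p/2-3})$ queries. If $0<\gamma\le cp^{-4}$ and $n\ge\gamma^{-Cp}$, every randomized algorithm with this success probability needs at least $(c/(p^4\gamma))^{(p-1)/2}$ queries in the worst case.*

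## 5 Consequences

**Adaptive weights.** Theorem 2 covers every method that uses values and gradients, including RobGrad. In its hard instances, some feasible point improves all objectives over the origin. With fewer queries than the bound, the algorithm usually fails to return any such point. This is consistent with fast convergence to Pareto stationarity, which is a weaker target.

**Escaping saddles.** In the hard instances of Theorem 3, all objectives have zero gradient at the origin and share a direction of negative curvature. Even so, no bound polynomial in $p$, $1/\gamma$ and $\log n$ is possible.

**Shared features.** Selecting one linear feature for several tasks, as in fair PCA, amounts to maximizing $\min_ix^TA_ix$ over unit vectors. The obstruction occurs there too.

**Corollary 1.** *Let $p\ge2$, $0<\varepsilon\le cp^{-4}$ and $n\ge\varepsilon^{-Cp}$. Solving this problem to additive accuracy $\varepsilon$ with probability $2/3$, for all $0\preceq A_i\preceq I$, requires at least $(c/(p^4\varepsilon))^{(p-1)/2}$ queries.*

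## 6 Conclusion

Balancing $p$ non-convex quadratics on a ball has query exponent exactly $p/2$, although every weighted sum has exponent $1/2$. The same growth in $p$ governs local minima of smooth objectives. The additive constant in the local exponent remains open, as does the optimal rate under gradient noise.

# Supplementary Material

- **Appendix A** proves the upper bound.
- **Appendix B** proves a lower bound for finding a hidden vector.
- **Appendix C** encodes that problem in objectives and proves the remaining results.

Auxiliary notation introduced inside a proof is local to that proof.

## A Proofs for WeightKrylov

### A.1 Proof of Proposition 1

Induction on $j$ gives $H_\lambda^jB_0=\sum_{\nu_1+\dots+\nu_p=j}\lambda^\nu B_\nu$. ∎

### A.2 Proof of Proposition 2

Let $\mathcal V'$ consist of the vectors in $\mathcal V$ orthogonal to $\hat x$ and to every $H_i\hat x+g_i$. Its codimension in $\mathcal V$ is at most $p+1$. For $u\in\mathcal V'$,
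$$\mathcal L_\theta(\hat x+u)=\mathcal L_\theta(\hat x)+u^TM_\theta u .$$
For $\tau>0$, put $S(u)=\tau\log\sum_\vartheta\exp(\mathcal L_\vartheta(\hat x+u)/\tau)$, where $\vartheta$ runs over the $2p$ vertices of $\Theta_0$. The vertices with $\mu=G+1$ make $S$ coercive. Let $u$ minimize $S$ on $\mathcal V'$, and let $\theta$ be the average of the vertices under the softmax weights at $u$.

The first-order condition gives $u^TM_\theta u=0$. The Hessian of $S$ on $\mathcal V'$ is $2M_\theta$ plus $\tau^{-1}$ times the covariance of the vertex gradients. This covariance has rank at most $p$, because the gradient is affine in the multiplier and $\dim\Theta_0=p$. Hence $\operatorname{ind}(M_\theta|_{\mathcal V'})\le p$, and so $\operatorname{ind}(M_\theta|_{\mathcal V})\le2p+1$. With $z=\hat x+u$,
$$\varphi(z)+(G+1)(|z|^2-1)_+\le S(u)\le\mathcal L_\theta(z)+\tau\log(2p)=\mathcal L_\theta(\hat x)+\tau\log(2p).$$
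If $|z|>1$, normalizing $z$ raises each objective by at most $2G(|z|-1)+|z|^2-1\le(G+1)(|z|^2-1)$. Letting $\tau\to0$ finishes the proof. ∎

### A.3 Proof of Theorem 1

We use two standard facts.

**Lemma 1.** *Let $0<\varepsilon\le1/10$ and $t\in\mathbb R$. There is a polynomial $\pi_t$ of degree $q$ with $\pi_t(t)=1$, with $|\pi_t|\ge1$ on $(-\infty,t]$, and with $|\pi_t|\le\eta_q:=2e^{-q\sqrt\varepsilon}$ on $[t+\varepsilon,\infty)\cap[-1,1]$.*

*Proof.* Let $a=\max\{t+\varepsilon,-1\}$, and let $\mathsf T_q$ be the Chebyshev polynomial. Take $\pi_t(u)=\mathsf T_q(a+1-u)/\mathsf T_q(a+1-t)$, and use $\mathsf T_q(1+\varepsilon)\ge\frac12(1+\sqrt{2\varepsilon})^q$. ∎

**Lemma 2.** *A square standard Gaussian matrix of order at most $k$ has least singular value below $\sigma$ with probability at most $\sigma k^{3/2}$.*

*Proof.* On this event, some column is within $\sigma\sqrt k$ of the span of the others. Each such distance is distributed as $|N(0,1)|$. ∎

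We now prove Theorem 1. It suffices to obtain error $6\varepsilon$ for $\varepsilon\le1/10$. We may assume $n>k$, since otherwise $\mathcal V=\mathbb R^n$. Put $r=2p+1$ and $\sigma=\varepsilon\delta/(12k^{3/2})$, so that $k=(p+1)(r+1)$. With probability at least $1-\delta/4$, we have $\|\Omega\|\le2\sqrt{nk/\delta}$. The choice of $q$ then ensures
$$\eta_q(1+\|\Omega\|/\sigma)\le\varepsilon/(80G).\tag{2}$$

*Step 1: the subspace detects negative eigenvalues.* Let $e(\lambda)$ and $e_{\mathcal V}(\lambda)$ be the $(r+1)$-st smallest eigenvalues of $H_\lambda$ and $H_\lambda|_{\mathcal V}$. Take an $\varepsilon$-net of $\Lambda$ in the $\ell_1$ norm with at most $(3/\varepsilon)^p$ points.

At a net point, let the columns of $P$ be the lowest $r+1$ orthonormal eigenvectors. Split $\Omega$ into $p+1$ blocks of $r+1$ columns. By Lemma 2 and a union bound, with probability at least $1-\delta/4$, every net point has a block $\Omega'$ with $\sigma_{\min}(P^T\Omega')\ge\sigma$.

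For $h\in\mathbb R^{r+1}$, the vector $\pi_{e(\lambda)}(H_\lambda)\Omega'h$ lies in $\mathcal V$ and has norm at least $\sigma|h|$. Its component on eigenvalues at least $e(\lambda)+\varepsilon$ has norm at most $\eta_q\|\Omega\||h|$. By (2), its Rayleigh quotient is at most $e(\lambda)+2\varepsilon$. Thus $e_{\mathcal V}\le e+2\varepsilon$ on the net. Both functions are $1$-Lipschitz, so for every $\theta$,
$$\operatorname{ind}(M_\theta|_{\mathcal V})\le r\quad\Longrightarrow\quad\operatorname{ind}(M_\theta+4\varepsilon I)\le r.\tag{3}$$

*Step 2: an auxiliary minimizer.* Define the compact convex set
$$\Theta=\operatorname{conv}\{\theta\in\Theta_0:\operatorname{ind}(M_\theta+4\varepsilon I)\le r\},$$
and let $\Phi(x)=\max_{\theta\in\Theta}\mathcal L_\theta(x)+5\varepsilon|x|^2$. Since $\Theta\supset\Lambda\times\{G+1\}$,
$$\Phi(x)\ge\varphi(0)+G|x|^2-2G|x|-G-1 .$$
Also $\Phi(0)\le\varphi(0)$. Hence $\Phi$ has a minimizer $\bar x$ with $|\bar x|\le3$. Evaluating $\Phi$ at a solution of (1) gives $\Phi(\bar x)\le\varphi^*+5\varepsilon$.

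By Danskin's theorem and convexity of $\Theta$, some $\theta=(\lambda,\mu)\in\Theta$ satisfies
$$(H_\lambda-tI)\bar x=-g_\lambda,\qquad t=-\mu-5\varepsilon.$$
By Carathéodory's theorem and subadditivity of the index, $H_\lambda$ has at most $(p+1)r\le k$ eigenvalues below $t+\varepsilon$. None of $\Theta,\bar x,\theta$ depends on $\Omega$.

*Step 3: approximating the minimizer.* Let $P$ now hold the lowest $k$ eigenvectors of this $H_\lambda$. With probability at least $1-\delta/4$, we have $\sigma_{\min}(P^T\Omega)\ge\sigma$. Set $h=(P^T\Omega)^{-1}P^T\bar x$ and
$$\hat x=(I-\pi_t(H_\lambda))\bar x+\pi_t(H_\lambda)\Omega h .$$
Since $u-t$ divides $1-\pi_t(u)$, the first term is a polynomial in $H_\lambda$ applied to $g_\lambda$. So $\hat x\in\mathcal V$.

Moreover, $\bar x-\hat x=\pi_t(H_\lambda)(\bar x-\Omega h)$ and $P^T(\bar x-\Omega h)=0$. By (2), $|\bar x-\hat x|\le3\varepsilon/(80G)$. Each $\mathcal L_\theta$ is $26G$-Lipschitz on the ball of radius $4$. Therefore $\max_{\theta\in\Theta}\mathcal L_\theta(\hat x)\le\varphi^*+6\varepsilon$. Proposition 2 and (3) complete the proof. ∎

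## B A Hidden Vector in One of Many Subspaces

Let $m\ge0$ and let $\ell\ge2^{10}$ be a power of two. Put
$$\mathcal A=\{0,\dots,\ell-1\}^m,\qquad T=\ell^{m+1},\qquad\delta=T^{-2},\qquad d=T^{C_0},$$
where $C_0$ is a sufficiently large absolute integer. In this appendix, $o(1)$ denotes a number, vector or matrix of norm at most $T^Cd^{-1/3}$, with $C$ independent of $C_0$.

Call the first $d/\ell$ coordinates of $w\in\mathbb R^d$ its *port*, written $w_{\rm port}$. Label these coordinates evenly by tuples $(\omega_0,\dots,\omega_m)$, where $\omega_0$ is one bit and each other $\omega_j$ has $\log_2\ell$ bits. Identify $b\in\{0,\dots,\ell-1\}$ with its binary expansion. On the port, define the diagonal matrices
$$S_0=\operatorname{diag}\big((-1)^{\omega_0}\big),\qquad S_{j,b}=\operatorname{diag}\big((-1)^{\omega_j\cdot b}\big),\qquad E_a=S_0\prod_{j=1}^mS_{j,a_j}.$$
Extend $E_a$ by zero to $\mathbb R^d$. Orthogonality of characters gives
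$$\operatorname{tr}E_a=0,\qquad\operatorname{tr}(E_aE_{a'})=(d/\ell)\mathbf 1_{a=a'}.\tag{4}$$
Let $P_a$ be the projection onto the $-1$ eigenspace of $E_a$. Its rank is $d/(2\ell)$.

Draw $a$ uniformly from $\mathcal A$, draw $\xi\sim N(0,I+E_a)$, and set $v=\xi/|\xi|$. Let $X_0$ be an independent $d\times d$ matrix with independent $N(0,1/d)$ entries. The hidden matrix is
$$X=X_0\big(I-(1-\delta)vv^T\big).$$

**Lemma 3.** *With probability at least $0.99$, we have $\|X\|\le3$, $|Xv|\le3\delta$, $P_av=0$ and $\sqrt\ell|v_{\rm port}|\le2$. On the same event, for all $w\in\mathbb R^d$ and $a'\in\mathcal A$,*
$$|w|\le8\ell|Xw|+8\sqrt\ell|P_{a'}w|+24\ell|\langle v,w\rangle|.\tag{5}$$

*Proof.* The first claims follow from the definitions and Gaussian concentration, which also gives $\|X_0\|\le3$.

Gordon's (1988) inequality states the following. For a closed subset $\mathcal S$ of the unit sphere and a standard Gaussian vector $g$, with probability at least $1-e^{-t^2/2}$,
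$$\sqrt d\min_{w\in\mathcal S}|X_0w|\ge\frac{d}{\sqrt{d+1}}-\mathbb E\max_{w\in\mathcal S}\langle g,w\rangle-t.$$
Take $\mathcal S=\{|w|=1:|P_{a'}w|\le1/(8\sqrt\ell)\}$. The expectation is at most
$$\sqrt d\Big(1-\frac1{4\ell}+\frac1{8\sqrt2\,\ell}\Big).$$
With $t=\sqrt d/(100\ell)$ and a union bound over $a'$, we obtain $|X_0w|\ge1/(8\ell)$ on each such set. Hence $|w|\le8\ell|X_0w|+8\sqrt\ell|P_{a'}w|$ for all $w$. Finally, $|X_0w|\le|Xw|+3|\langle v,w\rangle|$. ∎

A *round* consists of one product with $X$ followed by one product with $X^T$, at adaptively chosen vectors. Call $w$ *uncorrelated* if $|\langle v,w\rangle|\le|w|/(200\ell)$.

**Lemma 4.** *The output of any randomized algorithm with at most $T/40-1$ rounds is uncorrelated with probability at least $4/5$.*

*Proof.* Fix the algorithm's random seed, and add one round that multiplies its output by $X$. There are now $Q\le T/40$ rounds. By orthogonalizing, we may assume that the right queries $w_t$ are orthonormal, and likewise the left queries $l_t$. Collect them as the columns of $W$ and $L$. It suffices to show that $|W^Tv|=o(1)$ with probability at least $4/5$.

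We work under the *null law*, in which $X=X_0$ is independent of $(a,\xi)$, and then change measure.

*Step 1: the null transcript.* Let $F_t$ be the component of $Xw_t$ orthogonal to $l_1,\dots,l_{t-1}$. Let $\Gamma_t$ be the component of $X^Tl_t$ orthogonal to $w_1,\dots,w_t$. Collect them in matrices $F$ and $\Gamma$, and put
$$A=L^TF,\qquad U=W^T\Gamma,\qquad V_a=W^TE_a\Gamma.$$
By construction, $A$ is lower triangular, $U$ is strictly lower triangular, and
$$L^TX=\Gamma^T+AW^T,\qquad(I-LL^T)XW=(I-LL^T)F.\tag{6}$$

Gaussian conditioning shows, by induction on the queries, that the block of $X$ between the two unqueried subspaces remains a fresh Gaussian matrix. So each $F_t$ and each $\Gamma_t$ can be written as a $N(0,I/d)$ vector, independent of the past, minus a correction of expected squared norm at most $Q/d$.

For independent $g,g'\sim N(0,I/d)$, a fixed unit vector $w$ and $\|B\|\le1$, each of $g^TBg-\operatorname{tr}B/d$, $g^TBg'$ and $w^TBg$ has second moment at most $2/d$. Chebyshev's inequality, a union bound and (4) give the following with probability $1-o(1)$:

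- $F^TF=I+o(1)$.
- The block matrix $[\Gamma,(\sqrt\ell E_a\Gamma)_{a\in\mathcal A}]$ has Gram matrix $I+o(1)$.
- Every $V_a$ is within $o(1)$ of a strictly lower triangular matrix.

Fix such a transcript. The second property implies
$$UU^T+\ell\sum_aV_aV_a^T\preceq(1+o(1))I.\tag{7}$$

*Step 2: a trace bound.* Put $\theta=1-\delta^2$, $Z=-\theta AU$ and $R=(I-Z)^{-1}$. The matrix $Z$ is strictly lower triangular, so $\operatorname{tr}R=Q$. Since $\|A\|\le1+o(1)$, inequality (7) gives $\|Z\|\le1-\delta^2/2$ and
$$ZZ^T+\ell\theta^2\sum_aAV_aV_a^TA^T\preceq I.$$
Let $K_a=\theta RAV_a$. Using $RZ=R-I$, we obtain
$$\ell\sum_a\|K_a\|_F^2\le\operatorname{tr}\big(R(I-ZZ^T)R^T\big)=\operatorname{tr}(R+R^T-I)=Q.\tag{8}$$
Thus $\|K_a\|\le1/2$ for all but a fraction $4Q/T\le1/10$ of the labels $a$. Fix such a label, and define
$$J=I+\theta A(U+V_a)=(I-Z)(I+K_a).$$
Then $\|J^{-1}\|\le4\delta^{-2}$. The matrix $J$ is also within $o(1)$ of a lower triangular matrix with unit diagonal. Together these facts give $\det J=1+o(1)$.

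*Step 3: the likelihood ratio.* Let $\kappa=\delta^{-2}-1$. Given $v$, the planted law of $X$ has density $\delta^{-d}\exp(-d\kappa|Xv|^2/2)$ with respect to the null law. The likelihood ratio $\mathcal R(v)$ of the transcript is the conditional null expectation of this density.

Put $s=\sqrt d\,\Gamma^Tv$ and $y=\sqrt d\,W^Tv$. By (6), $\sqrt d\,L^TXv=s+Ay$. The component of $\sqrt d\,Xv$ orthogonal to the left queries is conditionally Gaussian in $d-Q$ dimensions. Its mean is $(I-LL^T)Fy$, and its covariance is $(1-|y|^2/d)I$. A Gaussian integral gives
$$\mathcal R(v)=\delta^{-Q}\Big(1-\frac{\theta|y|^2}{d}\Big)^{-\frac{d-Q}{2}}\exp\Big(-\frac\kappa2|s+Ay|^2-\frac\theta2\cdot\frac{|Fy|^2-|Ay|^2}{1-\theta|y|^2/d}\Big).$$
When $|s|$ and $|y|$ are bounded by a fixed power of $T$, completing the square yields
$$\mathcal R(v)=\delta^{-Q}\exp\Big(\frac{|s|^2}2-\frac{|s+\theta Ay|^2}{2\delta^2}+o(1)\Big).\tag{9}$$

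*Step 4: integrating over $v$.* Under the prior, $s_0=\Gamma^T\xi$ is Gaussian with covariance $\Sigma=\Gamma^T(I+E_a)\Gamma=I+o(1)$. Write
$$\xi=(I+E_a)\Gamma\Sigma^{-1}s_0+\xi'.$$
Here $\xi'$ is independent of $s_0$. Its covariance is at most $2I$ and has trace $d-O(Q)$. Put $e=W^T\xi'$. With probability at least $1-1/T-o(1)$, we have $|e|\le T$ and $|\xi'|^2/d=1+o(1)$. Fix such a $\xi'$, and consider
$$\mathcal D=\{s_0:|Js_0+\theta Ae|\le T\}.$$

On $\mathcal D$ we have $|s_0|\le12\delta^{-2}T$. Consequently $|\xi|^2/d=1+o(1)$, and
$$s=s_0+o(1),\qquad y=(U+V_a)s_0+e+o(1).$$
In particular, $|W^Tv|=o(1)$ on $\mathcal D$. The factor $e^{|s|^2/2}$ in (9) cancels the exponential in the prior density of $s_0$, up to a factor $1+o(1)$. Therefore
$$\mathbb E_{s_0}[\mathcal R(v)\mathbf 1_{\mathcal D}]=(1+o(1))\int_{\mathcal D}\frac{\exp\big(-|Js_0+\theta Ae|^2/(2\delta^2)\big)}{(2\pi\delta^2)^{Q/2}}\,ds_0\ge1-\frac1T-o(1),$$
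where the last step uses $\det J=1+o(1)$.

The planted probability of an event in $(v,\text{transcript})$ is the null expectation of $\mathcal R(v)$ times its indicator. Averaging over $\xi'$, $a$ and the transcript, the planted probability that $|W^Tv|=o(1)$ is at least $0.9(1-1/T)^2-o(1)\ge4/5$. ∎

## C Proofs of the Lower Bounds and the Local Result

We keep the construction of Appendix B and set $\eta=(100(m+1)\ell)^{-2}$. The next lemma lets $m$ real parameters select one of the $\ell^m$ subspaces.

For linear maps $D_1,\dots,D_m$, we write $|Dx-tx|^2=\sum_j|D_jx-t_jx|^2$ and $\langle Dx,x\rangle=(\langle D_jx,x\rangle)_j$.

**Lemma 5.** *There are a Euclidean space $\mathcal H$ of dimension $T^{O(1)}$, linear maps $D_j$ on $\mathcal H$ with $|Dx|^2\le|x|^2/2$, and a linear contraction $w:\mathcal H\to\mathbb R^d$, all independent of $(a,v,X)$. There is also a nonnegative quadratic form $\mathcal E(x)$, equal to $|Xw(x)|^2$ plus a fixed form. On the event of Lemma 3, they satisfy:*

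1. *$\mathcal E(x)\le12|x|^2$.*
2. *If $w(x)$ is uncorrelated, then $\mathcal E(x)+|Dx-tx|^2\ge\eta|w(x)|^2$ for every $t\in\mathbb R^m$.*
3. *There are a unit vector $x^*$ and $t^*\in\mathbb R^m$ with $|t^*|\le1/2$ such that $D_jx^*=t_j^*x^*$ for all $j$, and*
$$\mathcal E(x^*)-\frac\eta2|w(x^*)|^2\le-\frac{\eta}{32(m+1)}.$$

*Proof.* Let $h=1/(2\ell\sqrt{m+1})$, so that $|ha'|\le1/2$ for all $a'\in\mathcal A$. Consider the Drury–Arveson kernel vectors
$$k_{a'}=\bigoplus_{i\ge0}(\sqrt2\,ha')^{\otimes i},\qquad a'\in\mathcal A.$$
They are linearly independent by polynomial interpolation, and $1\le|k_{a'}|^2\le2$. On their span $\mathcal K$, define $D_jk_{a'}=ha'_jk_{a'}$ and $\operatorname{ev}(k_{a'})=1$. The identity $\langle k_{a'},k_{a''}\rangle=1+2h^2\langle a',a''\rangle\langle k_{a'},k_{a''}\rangle$ gives
$$|x|^2=|\operatorname{ev}(x)|^2+2|Dx|^2.\tag{10}$$

Let $\mathcal B$ be the space of tuples $(w,z)$ with $w\in\mathbb R^d$ and $z_{j,b}\in\mathbb R^{d/\ell}$, for $j\in[m]$ and $0\le b<\ell$. Set $\mathcal H=\mathcal K\otimes\mathcal B$, and let $D_j$ and $\operatorname{ev}$ act on the first factor. Then (10) still holds. Write $\operatorname{ev}(x)=(w(x),z(x))$.

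Put $u=\sqrt\ell\,w_{\rm port}$, and define
$$\mathrm{in}_j=\sum_bz_{j,b},\qquad\mathrm{out}_j=\sum_bS_{j,b}z_{j,b},\qquad\mathrm{out}_0=S_0u,\qquad\mathrm{in}_{m+1}=u.$$
The form is
$$\mathcal E(x)=|Xw|^2+\ell^{-2}\sum_{j=0}^m|\mathrm{in}_{j+1}-\mathrm{out}_j|^2+\sum_{j,b}|z_{j,b}(D_jx)-hb\,z_{j,b}(x)|^2.$$
Its three terms are at most $9|x|^2$, $4|x|^2/\ell$ and $3|x|^2/2$. This proves part 1.

For part 2, let $\rho^2=\mathcal E(x)+|Dx-tx|^2$. Since $\operatorname{ev}$ is a contraction,
$$\sum_{j,b}(hb-t_j)^2|z_{j,b}|^2\le2\rho^2.$$
Let $a'_j\in\{0,\dots,\ell-1\}$ be nearest to $t_j/h$. Then $\sum_{b\ne a'_j}(b-t_j/h)^{-2}\le\pi^2$. By Cauchy–Schwarz,
$$\sum_{j=1}^m|\mathrm{out}_j-S_{j,a'_j}\mathrm{in}_j|\le2\sum_j\sum_{b\ne a'_j}|z_{j,b}|\le\frac{2\pi\sqrt{2m}\,\rho}{h}.$$
Also $\sum_j|\mathrm{in}_{j+1}-\mathrm{out}_j|\le\sqrt{m+1}\,\ell\rho$. The sign matrices are isometries, so these errors add along the chain:
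$$2\sqrt\ell|P_{a'}w|=|u-E_{a'}u|\le19(m+1)\ell\rho.$$
For uncorrelated $w$, inequality (5) now gives $|w|\le84(m+1)\ell\rho+0.12|w|$. This proves part 2.

For part 3, take $w=v$ and $z_{j,a_j}=S_{j-1,a_{j-1}}\cdots S_{1,a_1}S_0u$, with all other $z_{j,b}$ zero. Let $x=k_a\otimes(w,z)$. Since $E_au=u$, the last two terms of $\mathcal E(x)$ vanish. Hence $\mathcal E(x)\le9\delta^2\le\eta/4$. Moreover, $|w(x)|=1$ and $|x|^2\le2(1+4m)$. Take $x^*=x/|x|$ and $t^*=ha$. ∎

Below, we write $\mathcal E'(x)=\mathcal E(x)-\frac\eta2|w(x)|^2$. We also use the fact that the unit vertices $b_i$ of a centered regular simplex in $\mathbb R^j$ satisfy $j\max_i\langle b_i,z\rangle\ge|z|$.

### C.1 Proof of Theorem 2

Take $m=p-1$. Give $\mathcal H\times\mathbb R^m$ the fixed Euclidean norm
$$N(x,y)^2=|x|^2-|Dx|^2+|y|^2.$$
Define
$$\alpha=\mathcal E'(x)+|Dx|^2-|y|^2,\qquad\beta=\langle Dx,x\rangle-y,\qquad f_i=\frac{\alpha+m\langle b_i,\beta\rangle}{25p},$$
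where $b_1,\dots,b_p$ are simplex vertices in $\mathbb R^m$. For $p=1$, the term in $\beta$ is absent.

On the event of Lemma 3, these objectives satisfy Assumption 1 with $G=1$ in orthonormal coordinates for $N$. This follows from Lemma 5(1) and $|x|^2\le2N^2$. One query can be simulated by one round. Larger dimensions are obtained by adding unused coordinates.

At $(x^*,t^*)$, we have $N=1$, $\beta=0$ and $\alpha=\mathcal E'(x^*)$. Therefore $\varphi^*\le-\eta/(800p^2)$.

Now let $(x,y)$ be feasible with $w(x)$ uncorrelated. Expanding the definitions gives
$$(1+|y|^2)\alpha-2\langle y,\beta\rangle+|y|^2(N^2-1)=(1+|y|^2)\mathcal E'(x)+|Dx-yx|^2.$$
Since $|y|\le1$, the right side is nonnegative by Lemma 5(2). The left side is at most $(1+|y|^2)(\alpha+|\beta|)$. Hence $\alpha+|\beta|\ge0$, and so $\varphi(x,y)\ge0$.

Choose the largest power of two $\ell$ for which $\eta/(800p^2)>\varepsilon$. Then $\ell\asymp(p^4\varepsilon)^{-1/2}$, and the assumption on $\varepsilon$ ensures $\ell\ge2^{10}$. The dimension is at most $\varepsilon^{-Cp}$.

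A successful output cannot have uncorrelated $w(x)$. By Lemma 3, the algorithm succeeds on the random instance with probability at least $0.99\cdot2/3$. By Lemma 4, it must therefore make more than $\ell^p/40-1\ge(\ell/80)^p$ queries. ∎

### C.2 Proof of Theorem 3 and Corollary 1

We first give a homogeneous version of the construction.

**Lemma 6.** *Let $p=m+2$. There are quadratic forms $F_1,\dots,F_p$ in $\zeta=(x,y,s)\in\mathcal H\times\mathbb R^m\times\mathbb R$ whose gradients can be computed in one round. There is also a number $\eta'\asymp p^{-4}\ell^{-2}$ such that, on the event of Lemma 3:*

1. *$|F_i(\zeta)|\le|\zeta|^2/100$.*
2. *$\max_iF_i(\zeta)\ge0$ whenever $w(x)$ is uncorrelated.*
3. *$\max_iF_i(\zeta^*)\le-2\eta'$ for some unit vector $\zeta^*$.*

*Proof.* Keep $\alpha$ as above, and put $\beta=\langle Dx,x\rangle-sy$ and $\nu=|x|^2-s^2$. With simplex vertices $b_i\in\mathbb R^{m+1}$, define
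$$F_i=\frac{\alpha+\nu+(m+1)\langle b_i,(\alpha-\nu,2\beta)\rangle}{3000p}.$$
Part 1 follows from Lemma 5(1).

For part 2, expand to obtain
$$s^2\alpha-2s\langle y,\beta\rangle+|y|^2\nu=s^2\mathcal E'(x)+|sDx-yx|^2.$$
The right side is nonnegative. This is immediate for $s=0$, and otherwise follows from Lemma 5(2) with $t=y/s$. By Cauchy–Schwarz, the left side is at most
$$\tfrac12(s^2+|y|^2)\big(\alpha+\nu+|(\alpha-\nu,2\beta)|\big).$$
This proves part 2 when $(s,y)\ne0$. When $(s,y)=0$, we have $\nu\ge0$, and Lemma 5(2) with $t=0$ gives $\alpha\ge0$.

For part 3, let $e_0=-\mathcal E'(x^*)\in[\eta/(32(m+1)),1]$. Take $x=x^*$, $s^2=1+\tau$ and $y=t^*/s$. Then
$$\beta=0,\qquad\nu=-\tau,\qquad\alpha=-e_0+\frac{|t^*|^2\tau}{1+\tau}.$$
By continuity, some $\tau\in[e_0/2,e_0]$ gives $\alpha=\nu$. At this point $F_i\le-e_0/(3000p)$ for every $i$, and $|\zeta|^2\le4$. Normalizing proves part 3. ∎

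Corollary 1 follows by taking $\zeta^TA_i\zeta=|\zeta|^2/2-F_i(\zeta)$ and the largest power of two $\ell$ with $2\eta'>\varepsilon$. An $\varepsilon$-optimal unit vector then has $\max_iF_i<0$, and Lemma 4 applies with $T=\ell^{p-1}$. Here and below, the forms $F_i$ are extended by zero to any extra coordinates.

Next, we prove Theorem 3.

*Lower bound.* Choose the largest power of two $\ell$ with $\eta'\ge8\gamma$. Let $\chi$ vanish on $[0,1]$ and satisfy $\chi''(r)=\frac14\min\{r-1,1\}$ for $r\ge1$. Put
$$f_i(\zeta)=F_i(\zeta)+\eta'|\zeta|^2+\chi(|\zeta|).$$
The radial term has Hessian of norm at most $1/4$. Its third derivative along a unit direction is at most $|\chi'''|+3|\chi''/r-\chi'/r^2|\le1$ almost everywhere. Also $\chi(r)\ge(r-2)_+^2/8$, so $\inf\varphi\ge-1$, while $\varphi(0)=0$. Thus Assumption 2 holds on the event of Lemma 3. Each query can be simulated by two rounds.

Suppose that $w(x)$ is uncorrelated at $\zeta$. There are two cases.

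- If $|\zeta|\le\gamma/2$, then $\varphi(\zeta)\ge0$. The point $\gamma\zeta^*/2$ is within distance $\gamma$ and has value at most $-\eta'\gamma^2/4\le-2\gamma^3$.
- If $|\zeta|>\gamma/2$, move distance $\gamma/2$ toward the origin. The homogeneous part of $\varphi$ is at least $\eta'|\zeta|^2$, so it falls by at least $\eta'\gamma^2/4\ge2\gamma^3$. The radial term does not increase.

In neither case is $\zeta$ a $\gamma$-local minimum. Lemmas 3 and 4, with $T=\ell^{p-1}$ and $\ell\asymp(p^4\gamma)^{-1/2}$, give the bound.

*Upper bound.* Start at the origin. At the current point $x$, form the second-order Taylor models of $h\mapsto f_i(x+\gamma h)$ on $|h|\le1$. Their error is at most $\gamma^3/6$. Divide them by $\gamma^2/2$ and apply Theorem 1 with $\varepsilon=\gamma/3$. This gives a step $h$ that minimizes the worst model to within $\gamma^3/6$. Hence $x+\gamma h$ minimizes $\varphi$ on the ball of radius $\gamma$ around $x$ to within $\gamma^3/2$.

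Accept the step if it lowers $\varphi$ by at least $\gamma^3/2$. Otherwise return $x$, which is then a $\gamma$-local minimum. There are at most $2\gamma^{-3}+1$ iterations. The iterates stay within $O(\gamma^{-2})$ of the origin, so each rescaled model satisfies Assumption 1 with $G=O(\gamma^{-3})$. Taking failure probability $c\gamma^3$ in each call gives $\widetilde O(\gamma^{-p/2-3})$ queries in total. ∎
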